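\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\allowdisplaybreaks

\begin{document}
\title{Finite-Time Lai--Robbins Regret for Multi-Armed Bandits\\ with an Unknown Exponential Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$-armed bandits whose rewards come from a one-dimensional exponential family. When the family is known, the ExpTS algorithm of Jin, Xu, Xiao and Anandkumar is sub-UCB, asymptotically optimal, and within a factor $\sqrt{\log K}$ of the minimax rate. We give an algorithm, ExpDuel, that is told neither the family, nor a variance bound, nor the horizon. It is sub-UCB, asymptotically optimal and minimax optimal, with no logarithmic loss. These properties follow from a finite-time theorem that holds for every family, instance and horizon. Its leading term has the Lai--Robbins constant, up to an arbitrarily small slack, and a logarithm that shrinks as the number of competitive arms grows. A lower bound shows that this term is exact to first order, uniformly in $K$, even against policies that know the family.
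\end{abstract}

\section{Introduction}

In a multi-armed bandit, an agent repeatedly pulls one of $K\ge2$ arms and receives an independent reward from that arm. We assume that all reward distributions belong to one canonical exponential family. For the analysis, we number the arms so that their means satisfy $\mu_1\ge\dots\ge\mu_K$, and we put $\Delta_i=\mu_1-\mu_i$. If $T_i(T)$ is the number of pulls of arm $i$ in $T$ steps, the regret is $R_\mu(T)=\sum_i\Delta_i\EE[T_i(T)]$.

Three criteria are commonly used to judge an algorithm. It is \emph{asymptotically optimal} if it meets the lower bound of \citet{lai1985},
\begin{equation}\label{eq:LR}
\lim_{T\to\infty}\frac{R_\mu(T)}{\log T}=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\kl(\mu_i,\mu_1)}.
\end{equation}
With $V$ a bound on the variances, it is \emph{minimax optimal} if $R_\mu(T)=O(\sqrt{VKT}+\sum_i\Delta_i)$. It is \emph{sub-UCB} \citep{lattimore2018} if $R_\mu(T)=O(\sum_{i:\Delta_i>0}(\Delta_i+V\log T/\Delta_i))$.

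The main theorem of \citet{jin2022} states that the anytime algorithm ExpTS satisfies \eqref{eq:LR}, has regret $O(\sqrt{VKT\log K}+\sum_i\Delta_i)$, and, for $\lambda\ge16\sqrt{V/T}$, obeys
\begin{equation}\label{eq:old}
R_\mu(T)\le C\sum_{i:\Delta_i>\lambda}\Big(\Delta_i+\frac{V\log(T\Delta_i^2/V)}{\Delta_i}\Big)+T\max_{i:\Delta_i\le\lambda}\Delta_i .
\end{equation}
This leaves room for improvement in three places. The logarithm in \eqref{eq:old} ignores the number of arms, which causes the factor $\sqrt{\log K}$. The correct constant appears only in the limit \eqref{eq:LR}, where the instance is fixed. Finally, ExpTS is built from the function $\kl$, so it must be told the family.

Our \textbf{main contributions} address all three points with one algorithm.
\begin{itemize}
\item We introduce ExpDuel, whose only input is $K$. Theorem~\ref{thm:main} bounds its regret at every horizon. For example, if the best arm is unique and $H=\sum_{i\ge2}V/\Delta_i$, then for all $\eta\in(0,1/4]$,
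\begin{equation}\label{eq:intro}
R_\mu(T)\le(1+\eta)\sum_{i\ge2}\frac{\Delta_i\log^+(T\Delta_i/H)}{\kl(\mu_i+\eta\Delta_i,\mu_1-\eta\Delta_i)}+C_\eta\Big(H+\sum_i\Delta_i\Big),
\end{equation}
where $C_\eta$ depends only on $\eta$. The remainder does not depend on $T$.
\item We deduce that ExpDuel meets all three criteria in every exponential family (Corollary~\ref{cor:three}). We know of no published algorithm that does so, even when the family is given.
\item We show that the leading term of \eqref{eq:intro} cannot be improved by knowing the family, even when $K$ and the gaps vary with $T$ (Corollary~\ref{cor:exact}).
\end{itemize}

The algorithm rests on three ideas. First, a rank test between two stored reward sequences of a challenger and fresh blocks of a leader reproduces the exponent $\kl$ without computing it. Second, the level of this test is tied to the sampling effort spent on all challengers, so that few arms are ever tested at high confidence. Third, the tests stop at a random effort threshold. This makes it unlikely that a new leader is chosen from a small and unrepresentative set of survivors.

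\begin{table}[t]
\centering\small
\caption{Guarantees for exponential family bandits. The minimax ratio is the factor multiplying $\sqrt{VKT}$. A dash means that the cited work gives no such guarantee.}
\begin{tabular}{lccccc}
\toprule
Algorithm & Family & Asym.\ Opt & Minimax Ratio & Sub-UCB & Anytime\\
\midrule
KL-UCB$^{++}$ \citep{menard2017} & known & yes & $1$ & -- & no\\
AdaUCB \citep{lattimore2018} & Gaussian & yes & $1$ & yes & no\\
ExpTS \citep{jin2022} & known & yes & $\sqrt{\log K}$ & yes & yes\\
ExpTS$^+$ \citep{jin2022} & known & yes & $1$ & -- & yes\\
Exp-KL-MS \citep{qin2025} & known & yes & $\sqrt{\log K}$ & yes & yes\\
SSMC \citep{chan2020} & unknown & yes & -- & -- & yes\\
ExpDuel (this paper) & unknown & yes & $1$ & yes & yes\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notations.} We write $[K]=\{1,\dots,K\}$ and $\log^+x=\max\{0,\log x\}$. The letter $C$ denotes universal constants, and $x\lesssim y$ means $x\le Cy$. Constants $C_\eta$ depend only on $\eta$.

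\section{Related Work}

For a known family, KL-UCB$^{++}$ \citep{menard2017} and ExpTS$^+$ \citep{jin2022} are both minimax and asymptotically optimal, as is $\epsilon$-TS for several common families \citep{jin2023}. None of them comes with a sub-UCB bound. \citet{qin2025} match the three guarantees of ExpTS with a form of Maillard sampling, and they adapt to the variance of the best arm when the variance function is Lipschitz. For Gaussian rewards, AdaUCB \citep{lattimore2018} meets all three criteria given the horizon and the variance. Its anytime predecessor loses a factor $\sqrt{\log\log T}$ and the exact constant \citep{lattimore2016}. The confidence level $T\Delta^2/V$ goes back to \citet{lai1987}, and \citet{ren2024} give non-asymptotic bounds with the sharp constant for Lai's index.

For an unknown family, the closest work compares subsamples of equal size, an idea of \citet{baransi2014}. \citet{chan2020} first attained \eqref{eq:LR} without knowing the family, and \citet{baudry2020,baudry2021} did so with other subsampling schemes. These analyses concern a fixed instance. They give no minimax or sub-UCB bound.

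We borrow several ingredients. Comparing a challenger with the worst block of a leader is Chan's idea. Our load $W$ is the quantity $\sum_j\min\{T_i,T_j\}$ that appears in the confidence level of \citet{lattimore2016}. Leaders are chosen by the median elimination of \citet{evendar2006}, which \citet{karnin2013} also use to find a reference arm. The lower bound is a standard change of measure, as in \citet{lattimore2016}.

\section{Preliminary on Exponential Family Distributions}

A canonical exponential family consists of the laws $\nu_\theta(dx)=e^{\theta x-\psi(\theta)}m(dx)$, where $\theta$ ranges over an open interval and $m$ is not a point mass. The mean $\psi'(\theta)$ is strictly increasing, so we can index the family by its mean. Let $V(x)$ be the variance of the member with mean $x$. The Kullback--Leibler divergence between the members with means $x$ and $y$ is
\begin{equation}\label{eq:kl}
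\kl(x,y)=\int_x^y\frac{u-x}{V(u)}\,du ;
\end{equation}
see \citet[Section~3]{jin2022}. Throughout, $V$ is any upper bound on $V(\cdot)$ over $[\mu_K,\mu_1]$. One always exists, so the variance need not be bounded over the whole family.

\begin{proposition}\label{prop:basic}
\begin{enumerate}
\item[(a)] A member with a larger mean stochastically dominates a member with a smaller mean.
\item[(b)] $\kl(x,y)\ge(x-y)^2/(2V)$ for $x,y\in[\mu_K,\mu_1]$.
\item[(c)] If $i\le j$ and $X_i,X_j$ are independent sums of $b$ rewards of arms $i$ and $j$, then $\PP(X_j\ge X_i)\le e^{-b(\mu_i-\mu_j)^2/(4V)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) holds because likelihood ratios are monotone, and (b) follows from \eqref{eq:kl}. For (c), let $\bar\theta=(\theta_i+\theta_j)/2$ and $\bar\mu=\psi'(\bar\theta)$. Markov's inequality for $e^{(\theta_i-\theta_j)(X_j-X_i)/2}$ gives the bound $e^{-bD}$, where
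\[
D=\psi(\theta_i)+\psi(\theta_j)-2\psi(\bar\theta)=\kl(\bar\mu,\mu_i)+\kl(\bar\mu,\mu_j)\ge\frac{(\mu_i-\mu_j)^2}{4V}.\qedhere
\]
\end{proof}

\section{Block Duels for Unknown Exponential Family Rewards}

\subsection{Challenges in Regret Analysis without the Family}

\textbf{Under-Estimation of the Optimal Arm.} Without $\kl$ or $V$, no confidence bound is available. Estimating them is unreliable in finite time, since both may be governed by rewards that have not yet been seen. We therefore use only comparisons between sums of equal length. By Proposition~\ref{prop:basic}(a), their error probabilities can be bounded by symmetry.

\textbf{Over-Exploration of Sub-Optimal Arms.} Testing every arm at error probability about $V/(T\Delta_i^2)$ leads to the logarithm in \eqref{eq:old}. Multiplying that probability by $K$ gives the minimax rate. However, it discards the best arm too often when most arms are easy to reject, and the sub-UCB property is lost. The multiplier has to reflect how many arms are still competitive.

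\subsection{Design of ExpDuel}

The algorithm runs in epochs, each with a \emph{leader} $\ell$. Every arm also has two \emph{tapes}. These are lists of its rewards that are extended on demand and kept across epochs. For an integer \emph{level} $d\ge0$, put
\[
M_d=\big\lceil30\cdot2^{d/2}(d+1)^2\big\rceil .
\]
Let $\cG_d$ be the set of integers generated from $1$ by iterating $b\mapsto b+\lceil b/(d+1)\rceil$.

\textbf{Testing arm $j$ at depth $b$ and level $d$.} Pull $j$ until both of its tapes have at least $b$ entries, and sum the first $b$ entries of each tape. Pull the leader to obtain $M_d$ fresh blocks of $b$ rewards. Arm $j$ \emph{fails} if both tape sums are strictly smaller than every block sum. Otherwise it \emph{passes}.

\textbf{The procedure $\mathrm{Halve}(S,b)$.} In rounds $r=0,1,\dots$, as long as $|S|>1$, draw $\lceil b(3/2)^r\rceil$ fresh rewards from each arm of $S$. Keep the $\lceil|S|/2\rceil$ arms with the largest sums, breaking ties uniformly at random. Return the last arm.

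\begin{algorithm}[t]
\caption{ExpDuel}\label{alg}
\begin{algorithmic}[1]
\STATE Let $n_0$ be the smallest power of two with $n_0\ge2K$. Draw $\ell$ uniformly from $[K]$.
\FOR{$n=n_0,2n_0,4n_0,\dots$}
\STATE Pull $\ell$ exactly $n$ times. Draw $U$ uniformly from $[n/2,n]$.
\STATE $A\gets[K]\setminus\{\ell\}$, \ $b\gets1$, \ $W\gets K-1$
\WHILE{$A\ne\emptyset$ and $W\le U$}
\STATE $d\gets\lfloor\log_2(n/W)\rfloor$
\STATE Test each $j\in A$ at depth $b$ and level $d$, with separate blocks. Remove the arms that fail.
\STATE $b'\gets\min\{x\in\cG_d:x>b\}$, \ $W\gets W+|A|(b'-b)$, \ $b\gets b'$
\ENDWHILE
\STATE $\ell\gets\mathrm{Halve}(A\cup\{\ell\},b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines the two procedures. We call its while loop the \emph{race}, one iteration of that loop a \emph{sweep}, and $W$ the \emph{load}.

\textbf{Intuition for the Test.} An arm at least as good as the leader fails with probability at most $2/M_d^2$, which is roughly $2^{-d}$. Against an optimal leader, a worse arm $j$ fails once $M_de^{-b\,\kl(\mu_j,\mu_1)}$ is small. Its two tapes then hold about $\log(2^d)/\kl(\mu_j,\mu_1)$ rewards. A likelihood ratio test of the same level needs as many, to first order.

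\subsection{Regret Analysis of ExpDuel}

\begin{theorem}\label{thm:main}
Consider any exponential family, any instance and any horizon $T$. Let $\lambda>0$, $\eta\in(0,1/4]$ and $g=|\{i:\Delta_i\le\lambda\}|$. The regret of Algorithm~\ref{alg} satisfies
\begin{align}
R_\mu(T)&\le(1+\eta)\sum_{i>g}\frac{\Delta_i\log(\Delta_i/\lambda)}{\kl(\mu_i+\eta\Delta_i,\mu_1-\eta\Delta_i)}
+C_\eta\bigg(\lambda T+\frac{gV}{\Delta_{g+1}}+\sum_{i>g}\Big(\Delta_i+\frac V{\Delta_i}\Big)\bigg),\label{eq:sharp}\\
R_\mu(T)&\le C\bigg(\lambda T+\sum_{i>g}\Big(\Delta_i+\frac{V\log(e\Delta_i/\lambda)}{\Delta_i}\Big)\bigg),\label{eq:order}
\end{align}
where $gV/\Delta_{g+1}$ is read as $0$ if $g=K$.
\end{theorem}

The algorithm uses neither $\lambda$ nor $\eta$. If the best arm is unique, then $gV/\Delta_{g+1}\le H$, and the choice $\lambda=H/T$ in \eqref{eq:sharp} gives \eqref{eq:intro}.

\begin{corollary}\label{cor:three}
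In every exponential family, ExpDuel satisfies \eqref{eq:LR}. Moreover, for all $T$ and all $\lambda_0\ge0$,
\begin{align}
R_\mu(T)&\lesssim\sqrt{VKT}+\sum_i\Delta_i,\label{eq:minimax}\\
R_\mu(T)&\lesssim\sum_{i:\Delta_i>\lambda_0}\Big(\Delta_i+\frac{V\log(e+T\Delta_i^2/V)}{\Delta_i}\Big)+T\max_{i:\Delta_i\le\lambda_0}\Delta_i.\label{eq:subucb}
\end{align}
In particular, it is minimax optimal and sub-UCB.
\end{corollary}

\begin{remark}
Bound \eqref{eq:subucb} recovers \eqref{eq:old} up to a universal constant, and \eqref{eq:minimax} removes the factor $\sqrt{\log K}$. The gain on a single instance can be larger. Suppose that all sub-optimal gaps equal $\Delta\le\sqrt V$ and that $T\Delta^2/V=K\log K$. Then \eqref{eq:old} is of order $(KV/\Delta)\log K$, whereas \eqref{eq:intro} is $O((KV/\Delta)\log\log K)$.
\end{remark}

\begin{remark}
If the variance function is increasing, as for Poisson and Gamma rewards, we may take $V=V(\mu_1)$. We do not prove the adaptation to $V(\mu_1)$ for general Lipschitz variance functions that \citet{qin2025} obtain for a known family.
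\end{remark}

\section{Optimality of the Finite-Time Regret Bound}

For a sub-optimal arm $i$, let $\mu^{i,\eta}$ be the instance in which $\mu_i$ is raised to $\mu_1+\eta\Delta_i$. We take $\eta\in(0,1]$ small enough that these means belong to the family.

\begin{proposition}\label{prop:lower}
Suppose that a policy, which may know the family and $T$, has regret at most $\rho$ on $\mu$ and on every $\mu^{i,\eta}$. Then
\[
R_\mu(T)\ge\sum_{i:\Delta_i>0}\frac{\Delta_i\log^+\big(\eta T\Delta_i/(8\rho)\big)}{\kl(\mu_i,\mu_1+\eta\Delta_i)}.
\]
\end{proposition}

\begin{corollary}\label{cor:exact}
Fix a family and a compact interval $I$ of its means, and let $V=\max_IV(\cdot)$. Consider any sequence of problems $(K,\mu,T)$ with means in $I$ and a unique best arm. Put
\[
H=\sum_{i\ge2}\frac V{\Delta_i},\qquad L=\sum_{i\ge2}\frac{\Delta_i\log^+(T\Delta_i/H)}{\kl(\mu_i,\mu_1)},
\]
and assume that $L/H\to\infty$.
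\begin{enumerate}
\item[(a)] Suppose that a sequence of policies satisfies $\max_{i\ge2}R_{\mu^{i,\eta}}(T)=O(L)$ for each fixed small $\eta$. Then $R_\mu(T)\ge(1-o(1))L$.
\item[(b)] ExpDuel satisfies the condition in (a), and its regret is $R_\mu(T)=(1+o(1))L$.
\end{enumerate}
\end{corollary}

Some condition is needed in (a), since a policy could always pull arm $1$. With equal gaps, the assumption $L/H\to\infty$ only says that $T\Delta^2/K\to\infty$, however slowly.

\section{Conclusions}

We showed that the three guarantees of ExpTS hold without the factor $\sqrt{\log K}$ and without knowledge of the family. They follow from a finite-time theorem whose leading term is exact uniformly in the number of arms. Two limitations remain. Our universal constants are large, and we have not tried to make the algorithm practical. Also, ExpDuel is not a Thompson sampling algorithm, so we do not settle whether a sampling distribution in the sense of \citet{jin2022} can attain \eqref{eq:sharp}.

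\appendix

\section{Proof of the Finite-Time Regret Bound of ExpDuel}

\subsection{Proof of the Main Results}

Rescaling the rewards changes neither the actions of the algorithm nor the divergences. If $\lambda$ is rescaled too, both sides of \eqref{eq:sharp} and \eqref{eq:order} change by the same factor. We therefore assume $V=1/4$ here and in Appendix~\ref{app:tech}.

If $g=K$, the regret is at most $\lambda T$. If $T\le n_0$, only the first leader is pulled, and $n_0<4K$ gives $R_\mu(T)\le\lambda T+4\sum_{i>g}\Delta_i$. So we assume $g<K$ and $T>n_0$.

We name each epoch by its value of $n$, and sums over $n$ run over $n_0,2n_0,\dots$. Let $Z_n$ be the gap of the leader of epoch $n$. That epoch starts by time $T$ only if $n\le2T$, and its race starts by time $T$ only if $n\le T$. Define
\[
\Lambda=\sum_{n\le2T}n\,\EE Z_n,\qquad
Q=\lambda T+\sum_{i>g}\Big(\Delta_i+\frac1{\Delta_i}\Big)+\min\bigg\{\frac g{\Delta_{g+1}},\ \sum_{i>g}\frac{\log(\Delta_i/\lambda)}{\Delta_i}\bigg\}.
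\]
We split the regret as $R_\mu(T)=R_{\rm lead}+R_{\rm halve}+R_{\rm tape}$. The first term counts the pulls in line 3 and in blocks, the second the pulls inside Halve, and the third the pulls that extend tapes.

\paragraph{Bounding Terms $R_{\rm lead}$ and $R_{\rm halve}$:}
The \emph{full race} of epoch $n$ is the race run with $U=n$. The actual race is an initial segment of it. Let $A_s,b_s,W_s,d_s$ be the values used in sweep $s$ of the full race, so that $A_{s+1}$ is the set of arms that pass this sweep. Call a pair $(b,d)$ \emph{admissible} if $b\in\cG_d\cup\cG_{d+1}$.

\begin{lemma}\label{lem:race}
Each interval $[x,2x)$ contains at most $d+1$ points of $\cG_d$. In every sweep of the full race, the pair $(b_s,d_s)$ is admissible and
\[
b_{s+1}\le b_s+\Big\lceil\frac{b_s}{d_s+1}\Big\rceil\le2b_s,\qquad W_{s+1}-W_s\le|A_{s+1}|b_s\le|A_s|b_s\le W_s\le n .
\]
The full race makes at most $Cn$ pulls.
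\end{lemma}

It follows that $R_{\rm lead}\lesssim\Lambda$. The next lemma controls $\Lambda$.

\begin{lemma}\label{lem:leader}
$\Lambda+R_{\rm halve}\lesssim Q$.
\end{lemma}

\paragraph{Bounding Term $R_{\rm tape}$:}
Let $\kappa_i=\kl(\mu_i+\eta\Delta_i,\mu_1-\eta\Delta_i)$. Proposition~\ref{prop:basic}(b) gives $\kappa_i\ge\Delta_i^2/2$.

\begin{lemma}\label{lem:tape}
$\displaystyle R_{\rm tape}\le(1+\eta)\sum_{i>g}\frac{\Delta_i\log(\Delta_i/\lambda)}{\kappa_i}+C_\eta(\Lambda+Q)$.
\end{lemma}

\paragraph{Putting It Together:}
The three lemmas give
\[
R_\mu(T)\le(1+\eta)\sum_{i>g}\frac{\Delta_i\log(\Delta_i/\lambda)}{\kappa_i}+C_\eta Q .
\]
The first entry of the minimum in $Q$ yields \eqref{eq:sharp}. The second entry, with $\eta=1/4$ and $\kappa_i\ge\Delta_i^2/2$, yields \eqref{eq:order}. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Supporting Lemmas}

The leader depends on the tapes through earlier epochs, so we cannot treat it as fixed. We use the following coupling instead.

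Generate the two infinite tapes of each arm in advance. For each epoch $n$, arm $j$ and admissible pair $(b,d)$, generate an independent $M_d\times b$ array of uniform variables. When the corresponding test is run, obtain its blocks by applying the leader's quantile function to this array. No array is used twice, so the process has the correct law. The variables $U$ and all other rewards are drawn independently.

The event that $j$ passes the test $(n,b,d)$ \emph{against $a$} is now defined for every arm $a$, whether or not the test is run. The full race is defined on the same space. These events have two properties.
\begin{itemize}
\item[(P1)] If $j$ passes against $a$, then it passes against every $a'\ge a$. This follows from Proposition~\ref{prop:basic}(a).
\item[(P2)] For fixed $n$, the collections of events belonging to different arms $j$ are independent. Their joint law does not depend on $n$.
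\end{itemize}
We use (P2) through a simple observation. If nonnegative variables $X_n$ all have the law of $X$, then
\begin{equation}\label{eq:dyadic}
\sum_nn\,\PP(X_n\ge n)=\EE\sum_{n\le X}n\le2\,\EE X .
\end{equation}

Let $\delta_d=2/M_d^2$. For a test at depth $b$ and level $d$, we have
\begin{align}
\PP(j\text{ fails against }a)&\le\min\{\delta_d,\ e^{-b(\Delta_a-\Delta_j)^2}\}&&(j\le a),\label{eq:fail}\\
\PP(j\text{ passes against }a)&\le2M_d\,e^{-b(\Delta_j-\Delta_a)^2}&&(j\ge a).\label{eq:pass}
\end{align}
The exponential bounds follow from Proposition~\ref{prop:basic}(c), with a union bound in \eqref{eq:pass}. For the bound $\delta_d$, stochastic dominance lets us assume that all $M_d+2$ sums have the same law. A given pair of them is then strictly below all the others with probability at most $\binom{M_d+2}{2}^{-1}$.

\subsubsection{Proof of Lemma~\ref{lem:race}}

Consecutive points of $\cG_d$ in $[x,2x)$ are at least $x/(d+1)$ apart, which gives the count. The bound on $b_{s+1}$ holds because the map generating $\cG_d$ is increasing. The load $W_s$ is the sum, over all challengers, of the last depth at which each is tested in sweeps $1,\dots,s$. This gives the second chain of inequalities. In particular $W_{s+1}\le2W_s$, so the level drops by at most one per sweep. Hence every pair $(b_s,d_s)$ is admissible.

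At level $d$ we have $W_s\le n2^{-d}$, so the first two sweeps at this level each have $|A_s|b_s\le n2^{-d}$. For any later sweep $s$ at this level, $b_{s-1}$ and $b_s$ are consecutive points of $\cG_d$. Then $b_s\le(d+2)(b_s-b_{s-1})$, and so $|A_s|b_s\le(d+2)(W_s-W_{s-1})$. The number of pulls is therefore at most
\[
\sum_{d\ge0}(M_d+2)(d+4)\,n2^{-d}\lesssim n .
\]

\subsubsection{Proof of Lemma~\ref{lem:leader}}

For $i>g$, let $a_i$ be the largest index with $\Delta_{a_i}\le\Delta_i/2$. Let $\xi_{n,i}(d)$ be the supremum of $1$ and of all values $2b$ such that $i$ passes an admissible test $(n,b,d')$ with $d'\le d$ against $a_i$. By \eqref{eq:pass} and the count in Lemma~\ref{lem:race},
\[
\PP(\xi_{n,i}(d)>y)\lesssim2^de^{-y\Delta_i^2/8}\qquad\text{for }y\ge\max\{1,8/\Delta_i^2\}.
\]
Integrating, we get
\begin{equation}\label{eq:xi}
\EE\,\xi_{n,i}(d)\lesssim1+(d+1)/\Delta_i^2 .
\end{equation}

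\paragraph{Step 1: Bounding the load.}
For $\zeta>0$, define
\[
\Xi_n(b,d,\zeta)=\sum_{i>g:\,\Delta_i<2\zeta}b+\sum_{i>g:\,\Delta_i\ge2\zeta}\min\{b,\xi_{n,i}(d+2)\}.
\]
We claim that if $Z_n\le\zeta$ and the full race has a sweep $s$ with $(b_s,d_s)=(b,d)$, then
\begin{equation}\label{eq:load}
n\le2^{d+2}\big(gb+\Xi_n(b,d,\zeta)\big).
\end{equation}
Let $r$ be the first sweep with $W_r>W_s/2$, and set $W_0=0$. For $i\in A_r$, let $\beta_i\le b$ be the last depth at which $i$ is tested up to sweep $s$. Then
\[
n2^{-d-2}\le W_s/2\le W_s-W_{r-1}\le\sum_{i\in A_r}\beta_i .
\]
Suppose that $\beta_i=b_q>1$. Then $i$ passed sweep $q-1$. Since $W_{q-1}\ge W_q/2>W_s/4$, that sweep had level at most $d+2$. If also $i>g$ and $\Delta_i\ge2\zeta$, then (P1) gives $\beta_i\le2b_{q-1}\le\xi_{n,i}(d+2)$. The same bound is trivial if $\beta_i=1$. This proves \eqref{eq:load}.

\paragraph{Step 2: Losing all good arms.}
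Let $F_n$ be the event that $Z_n>2\lambda$ and that the full race removes every arm of $[g]$. We show that
\begin{equation}\label{eq:lose}
\sum_nn\,\EE[Z_n\ind_{F_n}]\lesssim\sum_{i>g}(\Delta_i+1/\Delta_i).
\end{equation}
Fix $\epsilon\in\{2\lambda,4\lambda,\dots\}$ such that some gap lies in $(\epsilon,2\epsilon]$. Let $a$ be the smallest index with $\Delta_a>\epsilon$, and put $F_{n,\epsilon}=F_n\cap\{\epsilon<Z_n\le2\epsilon\}$. On this event, an arm that fails against the leader also fails against $a$, by (P1). By \eqref{eq:fail}, an arm $j\le g$ fails against $a$ with probability at most
\[
p(b,d):=\min\{\delta_d,e^{-b\epsilon^2/4}\}\lesssim2^{-d}(d+1)^{-4}\exp\Big(-\frac{b\epsilon^2}{4(d+1)}\Big).
\]
Here we used $\min\{x,y\}\le x^{1-\alpha}y^\alpha$ with $\alpha=1/(d+1)$, and the fact that $\delta_d^{-1/(d+1)}$ is bounded. At level $d$, each interval $[x,2x)$ contains at most $2d+3$ admissible depths. Summing over admissible pairs therefore gives
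\begin{equation}\label{eq:psums}
\sum_{b,d}2^dp(b,d)\,b\lesssim\epsilon^{-2},\qquad\sum_{b,d}2^dp(b,d)\,b^{1/4}(d+1)^{3/4}\lesssim\epsilon^{-1/2}.
\end{equation}

A sweep with $b_s>2n/g$ has $|A_s|<g/2$. So on $F_{n,\epsilon}$, at least $g/2$ arms of $[g]$ are removed at depths $b\le2n/g$. By \eqref{eq:load}, each of these removals has at least one of two types:
\[
\text{type I: }\ n\le2^{d+3}\,\Xi_n(b,d,2\epsilon),\qquad\qquad\text{type II: }\ 2^{-d-3}n/g\le b\le2n/g .
\]
Hence at least $g/4$ of them have the same type.

\emph{Type I.} The variable $\Xi_n$ involves only arms $i>g$, so it is independent of the tests of arms $j\le g$ against $a$. By Markov's inequality, the probability that $F_{n,\epsilon}$ holds with at least $g/4$ removals of type I is at most
\[
4\sum_{b,d}p(b,d)\,\PP\big(2^{d+3}\Xi_n(b,d,2\epsilon)\ge n\big).
\]
Multiply by $n$ and sum using \eqref{eq:dyadic}. The result is at most $C\sum_{b,d}2^dp(b,d)\,\EE\,\Xi_n(b,d,2\epsilon)$. By \eqref{eq:xi},
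\[
\EE\min\{b,\xi_{n,i}(d+2)\}\lesssim b^{1/4}(d+1)^{3/4}(1+\Delta_i^{-3/2}).
\]
So \eqref{eq:psums} bounds the type I contribution to $\sum_nn\,\PP(F_{n,\epsilon})$ by a constant times
\begin{equation}\label{eq:typeI}
\sum_{i>g:\,\Delta_i<4\epsilon}\epsilon^{-2}+\sum_{i>g:\,\Delta_i\ge4\epsilon}\epsilon^{-1/2}(1+\Delta_i^{-3/2}).
\end{equation}

\emph{Type II.} Let $\pi_n$ be the sum of $p(b,d)$ over the admissible pairs in the type II range. Then
\[
\pi_n\le\sum_{d\ge0}(d+5)(2d+3)\delta_d\le\frac{34}{900}<\frac1{8e}.
\]
Each arm $j\le g$ fails some test in this range against $a$ with probability at most $\pi_n$, independently of the other arms. Let $q=\lceil g/4\rceil$. At least $q$ of these arms do so with probability at most
\[
\binom gq\pi_n^q\le(4e\pi_n)^q\le4e\pi_n2^{1-q}\lesssim\pi_n/g .
\]
Exchanging the sums and using \eqref{eq:psums}, we find $\sum_n(n/g)\pi_n\lesssim\sum_{b,d}2^db\,p(b,d)\lesssim\epsilon^{-2}$.

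Now multiply both contributions by $2\epsilon$ and sum over $\epsilon$. In \eqref{eq:typeI}, arm $i$ contributes at most $C(\Delta_i^{-1}+\Delta_i^{1/2})\lesssim\Delta_i+1/\Delta_i$. Type II contributes at most $C/\Delta_{g+1}$, because $2\epsilon\ge\Delta_{g+1}$. This proves \eqref{eq:lose}.

\paragraph{Step 3: Choosing the next leader.}
We need the following properties of Halve, which are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:halve}
The expected regret of $\mathrm{Halve}(S,b)$ is at most $16b\sum_{i\in S}\Delta_i$. The expected gap of its output is at most $|S|^{-1}\sum_{i\in S}\Delta_i$, and also at most $\min_{i\in S}\Delta_i+107/\sqrt b$.
\end{lemma}

Call a sweep $s$ of the full race \emph{closing} if $d_s\le1$ and $A_{s+1}\ne\emptyset$. For such a sweep put $S_s=A_{s+1}\cup\{\ell\}$, so that $|S_s|b_s\le2n$. The depths of closing sweeps are distinct points of $\cG=\cG_0\cup\cG_1\cup\cG_2$. This set has at most six points in any interval $[x,2x)$.

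Suppose that the actual race ends after sweep $s$ with $A_{s+1}\ne\emptyset$. Then $W_s\le U<W_{s+1}$. This forces $W_s>n/4$, so $s$ is closing. Since $U$ is independent of the leader and the full race, the conditional probability of this outcome given them is at most
\begin{equation}\label{eq:stop}
2(W_{s+1}-W_s)/n\le2|S_s|b_s/n .
\end{equation}

For $b\in\cG$, let $P_n(b)$ be the set of arms $i>g$ that either have $\Delta_i<2000/\sqrt b$ or pass an admissible test $(n,b,d)$ with $d\le1$ against $a_i$. Define
\[
c_s=b_s\sum_{i\in S_s\cap P_n(b_s)}\Delta_i,\qquad\Gamma=\EE\sum_{n\le T}\ \sum_{s\text{ closing in epoch }n}c_s .
\]
By (P1), every $i\in S_s\setminus P_n(b_s)$ has $\Delta_i\le\lambda$ or $\Delta_i<2Z_n$. Halve is called with a depth in $(b_s,2b_s]$, so Lemma~\ref{lem:halve} gives
\begin{equation}\label{eq:Rhalve}
R_{\rm halve}\lesssim\Gamma+\lambda T+\Lambda .
\end{equation}

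Next put $\zeta_n=2\lambda+Z_n\ind_{F_n}$. The set passed to Halve always contains an arm with gap at most $\zeta_n$. We condition on the leader, the full race and $U$, and distinguish three cases.
\begin{itemize}
\item If the race ends with $A=\emptyset$, then $Z_{2n}\le\zeta_n$.
\item Suppose that it ends after a closing sweep $s$ and $Z_n\ge1000/\sqrt{b_s}$. By Lemma~\ref{lem:halve}, the conditional mean of $Z_{2n}$ is at most $\zeta_n+107/\sqrt{b_s}\le\zeta_n+Z_n/8$.
\item Suppose that it ends after a closing sweep $s$ and $Z_n<1000/\sqrt{b_s}$. Then $S_s\setminus[g]\subseteq P_n(b_s)$. By Lemma~\ref{lem:halve}, the conditional mean of $Z_{2n}$ is at most $\lambda+c_s/(|S_s|b_s)$.
\end{itemize}
Averaging over $U$ with \eqref{eq:stop}, we obtain
\[
\EE Z_{2n}\le\EE\zeta_n+\frac18\EE Z_n+\frac2n\,\EE\sum_{s\text{ closing}}c_s .
\]
Multiply by $2n$ and sum over $n\le T$. The first leader is uniform, so $n_0\EE Z_{n_0}\le4\sum_i\Delta_i\lesssim Q$. Together with \eqref{eq:lose}, this gives
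\begin{equation}\label{eq:rec}
\Lambda\le CQ+\Lambda/4+4\Gamma .
\end{equation}

\paragraph{Step 4: Bounding $\Gamma$.}
Let $\Psi_n(b)=\sum_{i\in P_n(b)}(1+b\Delta_i^2)$. By \eqref{eq:pass}, $\PP(i\in P_n(b))\lesssim(1+b\Delta_i^2)^{-2}$, and so
\[
\EE\Psi_n(b)\lesssim\sum_{i>g}(1+b\Delta_i^2)^{-1}.
\]
Consider a closing sweep of depth $b$, and write $\Psi=\Psi_n(b)$. We have $c_s\le\sqrt b\,\Psi$. The Cauchy--Schwarz inequality and $|S_s|b\le2n$ also give $c_s\le\sqrt{2n\Psi}$. Hence, for any deterministic $\rho_b\ge1$,
\[
c_s\le\min\{\sqrt b\,\Psi,\sqrt{2n\Psi}\}\,\ind\{n<\rho_bb\Psi\}+\frac n{\rho_b\sqrt b}.
\]
For a fixed value of $\Psi$, the first term sums over $n$ to at most $C\sqrt b\,\Psi\log(e\rho_b)$. By (P2), the law of $\Psi_n(b)$ does not depend on $n$. Therefore $\Gamma\le C\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=\sum_{i>g}\sum_{b\in\cG}\frac{\sqrt b\,\log(e\rho_b)}{1+b\Delta_i^2},\qquad
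\Gamma_2=\EE\sum_{n\le T}\sum_{s\text{ closing}}\frac n{\rho_{b_s}\sqrt{b_s}}.
\]
We make two choices of $\rho_b$. Both use the bound $\sum_{b\in\cG}\sqrt b\,(1+|\log(b\Delta^2)|)/(1+b\Delta^2)\lesssim1/\Delta$.

\emph{First choice: $\rho_b=\max\{1,1/(b\lambda^2)\}$.} Here $\log\rho_b\le2\log(\Delta_i/\lambda)+|\log(b\Delta_i^2)|$ for $i>g$, so $\Gamma_1\lesssim\sum_{i>g}\log(e\Delta_i/\lambda)/\Delta_i$. Also $\sum_{b\in\cG}1/(\rho_b\sqrt b)\lesssim\lambda$, so $\Gamma_2\lesssim\lambda T$.

\emph{Second choice: $\rho_b=\max\{1,b\Delta_{g+1}^2\}$.} Here $\log\rho_b\le|\log(b\Delta_i^2)|$ for $i>g$, so $\Gamma_1\lesssim\sum_{i>g}1/\Delta_i$. Since $\sum_{b\in\cG,\,b\ge x}b^{-1/2}\le21/\sqrt x$, the sweeps with $Z_n\ge1000/\sqrt{b_s}$ contribute at most $\Lambda/40$ to $\Gamma_2$. For any other closing sweep of depth $b$, \eqref{eq:load} gives $n\le8(gb+\Xi_n(b,1,1000/\sqrt b))$. By \eqref{eq:dyadic} and \eqref{eq:xi}, these sweeps contribute at most
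\[
C\sum_{b\in\cG}\frac1{\rho_b\sqrt b}\Big(gb+\sum_{i>g}\min\{b,1+\Delta_i^{-2}\}\Big)\lesssim\frac g{\Delta_{g+1}}+\sum_{i>g}\Big(\Delta_i+\frac1{\Delta_i}\Big).
\]

The better of the two choices gives $\Gamma\le CQ+\Lambda/40$. As $\Lambda$ is finite, \eqref{eq:rec} now gives $\Lambda\lesssim Q$, and then $\Gamma\lesssim Q$. The lemma follows from \eqref{eq:Rhalve}.

\subsubsection{Proof of Lemma~\ref{lem:tape}}

Call an epoch $n\le T$ \emph{cheap} for arm $i$ if $\Delta_i\le\max\{Z_n/\eta,\lambda\sqrt{T/n}\}$. By Lemma~\ref{lem:race}, the tape pulls of all arms in their cheap epochs have total expected regret at most
\[
C\sum_{n\le T}n\Big(\frac{\EE Z_n}\eta+\lambda\sqrt{T/n}\Big)\lesssim\frac\Lambda\eta+\lambda T .
\]
Every epoch is cheap for the arms of $[g]$. So fix $i>g$, and put $x_i=\Delta_i/\lambda>1$ and $y_i=\mu_i+\eta\Delta_i$. An epoch that is not cheap for $i$ has $Z_n<\eta\Delta_i$ and $T/x_i^2<n\le T$. At most $J_i=1+2\log_2x_i$ values of $n$ lie in this range. Let $N_i$ be the number of tape pulls of $i$ in epochs that are not cheap for it.

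\paragraph{Step 1: The depth of a passed test.}
Let $\sigma_i$ be the last $b$ at which the first $b$ entries of either tape of $i$ have average at least $y_i$, or $0$ if there is no such $b$. Lemma~\ref{lem:max} gives $\PP(\sigma_i\ge b)\le2e^{-2b\eta^2\Delta_i^2}$, so $\EE\sigma_i\le(\eta\Delta_i)^{-2}$.

Apply the quantile function of the family member with mean $\mu_1-\eta\Delta_i$ to the array of arm $i$ indexed by $(n,b,d)$. Call the triple \emph{low} if one of the resulting blocks has average at most $y_i$. By Lemma~\ref{lem:max}, this has probability at most $M_de^{-b\kappa_i}$.

Let $h_d=\log((d+1)^3M_d)\ge1$. Let $\omega_i$ be the supremum of $0$ and of $b\kappa_i-h_d$ over all low admissible triples with $T/x_i^2<n\le T$. For $u\ge0$, the count in Lemma~\ref{lem:race} gives
\[
\PP(\omega_i>u)\le J_i\sum_{d\ge0}\ \sum_{\substack{b\in\cG_d\cup\cG_{d+1}\\ b\kappa_i>h_d+u}}M_de^{-b\kappa_i}\lesssim J_i\sum_{d\ge0}(d+1)M_de^{-h_d-u}\lesssim J_ie^{-u}.
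\]
Hence $\EE\omega_i\le\log J_i+C$, which implies $4\EE\omega_i\le(\eta/4)\log x_i+C_\eta$.

Suppose that $i$ passes a test at depth $b>\sigma_i$ in an epoch that is not cheap. Then some block of the leader has average below $y_i$. The leader's mean exceeds $\mu_1-\eta\Delta_i$, so the triple is low. Thus every test that $i$ passes in such an epoch satisfies
\begin{equation}\label{eq:depth}
b\le\sigma_i+(h_d+\omega_i)/\kappa_i .
\end{equation}

\paragraph{Step 2: The level of a passed test.}
Let $v_i$ be the largest value of $n/|A_s|$ over all epochs $n\le T$ and sweeps $s$ with $i\in A_s$, or $0$ if there are none. Within an epoch the sets $A_s$ are nested. Hence at most $\sum_{n\le T}n/v\le2T/v$ arms have $v_i\ge v$. For every $c>0$, it follows that
\begin{equation}\label{eq:count}
\sum_i\log^+(cv_i)=\int_{1/c}^\infty|\{i:v_i\ge v\}|\,\frac{dv}v\le2cT .
\end{equation}
If $i$ is tested at a depth $b_s\ge\Delta_i^{-2}$, then $2^{d_s}\le n/W_s\le n/(|A_s|b_s)\le v_i\Delta_i^2$.

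\paragraph{Step 3: Summing over arms.}
Tapes are reused, so $N_i$ is at most twice the largest depth at which $i$ is tested in an epoch that is not cheap. That depth is either $1$ or at most $b+\lceil b/(d+1)\rceil$ for a test $(b,d)$ passed in the same epoch. If $b<\Delta_i^{-2}$, then $N_i\le4\Delta_i^{-2}$. Otherwise we use \eqref{eq:depth}, Step 2, and the inequality
\[
2h_d\Big(1+\frac1{d+1}\Big)\le\Big(1+\frac\eta4\Big)\log(2^d)+C_\eta .
\]
In all cases,
\[
N_i\le2+\frac4{\Delta_i^2}+4\sigma_i+\frac{4\omega_i+C_\eta+(1+\eta/4)\log^+(v_i\Delta_i^2)}{\kappa_i}.
\]
Moreover,
\[
\log^+(v_i\Delta_i^2)\le(1+\eta/4)\log x_i+e_i,\qquad e_i:=\log^+\big(v_i\lambda^2x_i^{1-\eta/4}\big).
\]
Since $(1+\eta/4)^2+\eta/4\le1+\eta$ and $\kappa_i\ge\Delta_i^2/2$, we obtain
\[
\Delta_i\EE N_i\le(1+\eta)\frac{\Delta_i\log x_i}{\kappa_i}+C_\eta\Big(\Delta_i+\frac1{\Delta_i}\Big)+C\,\frac{\EE e_i}{\Delta_i}.
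\]
Finally, group the arms by the integer $u\ge0$ with $2^u\le x_i<2^{u+1}$. Applying \eqref{eq:count} to each group with $c=2\lambda^22^{u(1-\eta/4)}$ gives
\[
\sum_{i>g}\frac{e_i}{\Delta_i}\le\sum_{u\ge0}\frac{4T\lambda^22^{u(1-\eta/4)}}{2^u\lambda}\le C_\eta\lambda T .
\]
Adding the cheap epochs completes the proof.

\section{Proof of the Optimality Results}

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix a sub-optimal arm $i$, and let $E=\{T_i(T)>T/2\}$. Under $\mu^{i,\eta}$, every arm other than $i$ has gap at least $\eta\Delta_i$. Markov's inequality therefore gives
\[
\PP_\mu(E)+\PP_{\mu^{i,\eta}}(E^c)\le\frac{2\rho}{T\Delta_i}+\frac{2\rho}{\eta T\Delta_i}\le\frac{4\rho}{\eta T\Delta_i}.
\]
By Lemma~\ref{lem:BH}, $\EE_\mu[T_i(T)]\,\kl(\mu_i,\mu_1+\eta\Delta_i)\ge\log^+(\eta T\Delta_i/(8\rho))$. Summing over $i$ proves the claim.

\subsection{Proof of Corollary~\ref{cor:three}}

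For \eqref{eq:minimax}, take $\lambda=\sqrt{VK/T}$ in \eqref{eq:order}, and use $\log(e\Delta/\lambda)/\Delta\le1/\lambda$ for $\Delta>\lambda$.

Bound \eqref{eq:subucb} is trivial if no gap exceeds $\lambda_0$. Otherwise, let $\Delta^-$ be the largest gap that is at most $\lambda_0$, and let $\Delta^+$ be the smallest gap above $\lambda_0$. Apply \eqref{eq:order} with $\lambda=\max\{\Delta^-,V/(T\Delta^+)\}$. Then $\lambda T\le\Delta^-T+V/\Delta^+$. Every arm with $\Delta_i>\lambda$ has $\Delta_i\ge\Delta^+$, and hence $\Delta_i/\lambda\le T\Delta_i^2/V$. This gives \eqref{eq:subucb}. The sub-UCB property is the case $\lambda_0=0$, because $\log(e+T\Delta_i^2/V)\le\log(e+T)+\Delta_i^2/V$.

For \eqref{eq:LR}, fix the instance and take $\lambda=1/T$ in \eqref{eq:sharp}. The remainder stays bounded as $T\to\infty$. Letting $\eta\to0$ afterwards bounds the limit superior. The same argument shows that the regret is $O(\log T)$ on each $\mu^{i,\eta}$. Proposition~\ref{prop:lower} with $\rho=O(\log T)$, followed by $\eta\to0$, gives the matching limit inferior.

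\subsection{Proof of Corollary~\ref{cor:exact}}

In this proof, constants may depend on the family and on $I$. On a slightly larger interval, the variance function lies between two positive constants. By \eqref{eq:kl}, $\kl(\mu_i,\mu_1)$ is then of order $\Delta_i^2$. Also, both $\kl(\mu_i+\eta\Delta_i,\mu_1-\eta\Delta_i)$ and $\kl(\mu_i,\mu_1+\eta\Delta_i)$ equal $(1+O(\eta))\kl(\mu_i,\mu_1)$, uniformly in the instance. The gaps are bounded, so $K+\sum_i\Delta_i=O(H)$.

For (a), we may assume $R_\mu(T)\le L$. For fixed $\eta$, Proposition~\ref{prop:lower} then applies with $\rho=cL$ for some constant $c\ge1$. It gives
\[
R_\mu(T)\ge(1-O(\eta))\bigg(L-O\Big(H\log\frac{8cL}{\eta H}\Big)\bigg)=(1-O(\eta)-o(1))L .
\]
Now let $\eta\to0$.

For (b), bound \eqref{eq:intro} gives $R_\mu(T)\le(1+O(\eta))L+C_\eta O(H)$, so $R_\mu(T)\le(1+o(1))L$. It remains to check the condition in (a). Let $\lambda=H/T$ and $f(x)=(1+\log^+(x/\lambda))/x$. This function is nonincreasing, satisfies $f(\eta x)\le f(x)/\eta$, and has $\sum_{j\ge2}f(\Delta_j)=O(L+H)$. In $\mu^{i,\eta}$, each arm $j\ne i$ has gap $\Delta_j+\eta\Delta_i$. Hence \eqref{eq:order} bounds the regret on that instance by $O((L+H)/\eta)$, uniformly in $i$.

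\section{Proof of Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:halve}]
Break ties with independent uniform tags. In any round, the score of an arm is then the pair of its sum and its tag, ordered lexicographically.

Let $i<j$ be present in a round. By stochastic dominance, we can couple two copies of the round as follows. The second score of $i$ is at least the first score of $j$, the second score of $j$ is at most the first score of $i$, and all other scores agree. If the first copy keeps $j$ and drops $i$, then the second keeps $i$ and drops $j$. So better arms are kept with at least as large a probability.

By Chebyshev's sum inequality, the expected average gap of the remaining arms does not increase from one round to the next. This proves the first bound on the output. If round $r$ is played, it has $\lceil|S|2^{-r}\rceil\le2^{1-r}|S|$ arms, and each is pulled at most $2b(3/2)^r$ times. The expected regret is thus at most $\sum_r4b(3/4)^r\sum_{i\in S}\Delta_i=16b\sum_{i\in S}\Delta_i$.

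The last claim uses the argument of \citet{evendar2006}. Fix $\epsilon>0$, and put $\epsilon_r=(\epsilon/10)(9/10)^r$ and $u=b\epsilon^2/100$. Suppose that the smallest remaining gap grows by more than $\epsilon_r$ in round $r$. Then at least half of the arms are more than $\epsilon_r$ worse than the best arm present and have sums at least as large as its sum. By Proposition~\ref{prop:basic}(c) and Markov's inequality, this has probability at most $2e^{-b(3/2)^r\epsilon_r^2}\le2e^{-u(1+r/5)}$.

Since $\sum_r\epsilon_r=\epsilon$, the output has gap above $\min_{i\in S}\Delta_i+\epsilon$ with probability at most $12e^{-u}$. For $u\ge1$ this follows by summing over $r$, and for $u<1$ it is trivial. Integrating over $\epsilon$ gives $60\sqrt{\pi/b}\le107/\sqrt b$.
\end{proof}

\section{Useful Inequalities}

\begin{lemma}[Maximal inequality; see \citealp{menard2017}]\label{lem:max}
Let $\widehat\mu_b$ be the average of the first $b$ of a sequence of independent rewards with mean $\mu$, and let $y>\mu$ be a mean of the family. Then $\PP(\exists b\ge N:\widehat\mu_b\ge y)\le e^{-N\kl(y,\mu)}$. For $y<\mu$, the same bound holds with the event $\widehat\mu_b\le y$.
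\end{lemma}
\begin{proof}
The likelihood ratio of mean $y$ to mean $\mu$ is a nonnegative martingale with expectation one. On the stated event it reaches $e^{N\kl(y,\mu)}$, so Ville's inequality applies.
\end{proof}

\begin{lemma}[\citealp{lattimore2020}, Theorem 14.2 and Lemma 15.1]\label{lem:BH}
Suppose that $\mu$ and $\mu'$ differ only in arm $i$. For any policy and any event $E$ determined by the first $T$ steps,
\[
\PP_\mu(E)+\PP_{\mu'}(E^c)\ge\tfrac12\exp\big(-\EE_\mu[T_i(T)]\,\kl(\mu_i,\mu_i')\big).
\]
\end{lemma}

\end{document}
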